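\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[ruled]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ONE}{\boldsymbol{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem*{probG}{Problem 3a}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Arbitrarily Tight Lagrangian Underapproximation of Stochastic
Reach-Avoid Sets for Linear Systems with Convex Constraints and
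Log-Concave Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robust reach-avoid set for a disturbance set of probability $\beta^{1/N}$
is known to lie inside the $N$-step stochastic reach-avoid $\beta$-level-set.
It can, however, be empty when the level-set fills almost all of the safe set.
We close this gap by augmenting the system. Consider an $n$-dimensional linear
system with convex, compact constraint sets and a log-concave disturbance
density. For any $\delta\in(0,1/2]$, we construct a linear time-invariant
system with $O(n)$ states, convex constraints, and one scalar disturbance in
$[0,1]$. For every $\beta$, an affine section of its robust reach-avoid set
contains the $(\beta+\delta)$-level-set and is contained in the
$\beta$-level-set. The horizon is $O(nN\log(nN/\delta))$, with a universal
constant. For $N=1$, $n\ge2$, and small $\delta$, this order is optimal among
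linear, convex constructions with a scalar disturbance that use the target
only through boundedly many membership constraints per step. For continuous
nonlinear dynamics, the underlying recursion still gives an
underapproximation. It reaches any accuracy if the density is continuous, the
safe set is compact, and the closed safe and target sets have boundaries of
measure zero. Our bounds count set operations, not their running time.
\end{abstract}

\section{Introduction}

Stochastic reach-avoid analysis asks from which initial states a controller
can keep a noisy system safe and bring it to a target at time $N$, with
probability at least $\beta$. These states form the \emph{stochastic
reach-avoid level-set} $\cL_N(\beta)$. Dynamic programming characterizes this
set \cite{abate2008,summers2010}, but its usual implementation grids the state
space, with errors governed by Lipschitz constants of the problem
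\cite{abate2007}.

Gleason, Vinod, and Oishi \cite{gleason2017} proposed to use \emph{robust}
reach-avoid sets instead. Such sets are computed by Lagrangian methods, that
is, by operations on sets \cite{bertsekas1971,rakovic2006,maidens2013}. Their
main theorem states that the robust reach-avoid set for any disturbance set of
probability $\beta^{1/N}$ is a subset of $\cL_N(\beta)$. They left the
reduction of its conservativeness as future work. The journal version
\cite{gleason2021} adds target tubes, overapproximations, constructions for
non-Gaussian disturbances, and unions over several disturbance sets. The gap
remains: in Section~\ref{sub:walk}, the union over \emph{all} admissible
disturbance sets is empty, while the level-set is nearly the whole safe set.

Other approaches leave the robust framework. Vinod and Oishi \cite{vinod2021}
proved that the level-sets are convex for linear systems with convex
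constraints and log-concave noise, and underapproximated them using open-loop
controllers. Recent work uses barrier-type certificates
\cite{mazouz2026,xue2026}, or a grid of reduced dimension combined with
predictive control \cite{schmid2026}. For static chance constraints, there are
convergent semidefinite hierarchies \cite{lasserre2017} and methods that
partition the uncertainty \cite{cordiano2025}. We know of no Lagrangian
underapproximation of $\cL_N(\beta)$ with a guarantee of arbitrary accuracy.

We construct such an underapproximation. For a depth $d$, one robust
reach-avoid computation for an augmented system yields sets
$\cA_d(\beta)\subseteq\cL_N(\beta)$ for all $\beta$, along with a Markov
policy. Our goal is the two-sided inclusion
\begin{equation}\label{eq:sandwich}
\cL_N(\beta+\delta)\subseteq\cA_d(\beta)\subseteq\cL_N(\beta)
\qquad\text{for all }\beta\in(0,1].
\end{equation}
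The contributions are as follows.
\begin{enumerate}
\item[a)] For linear dynamics, convex and compact constraint sets, and any
log-concave density, \eqref{eq:sandwich} holds with an augmented horizon of
$O(nN\log(nN/\delta))$. The constant does not depend on the matrices, the
sets, or the density. Moreover, $\cA_d(\beta)$ is a section of an ordinary
robust reach-avoid set of a linear time-invariant (LTI) system with $O(n)$
states (Theorems~\ref{thm:lti} and~\ref{thm:main}).
\item[b)] If, in addition, the noise is Gaussian and the sets are polytopes,
the augmented problem is polytopic. Its description has size polynomial in
$\log(N/\delta)$ and the size of the original problem
(Proposition~\ref{prop:gauss}).
\item[c)] For continuous nonlinear dynamics and a continuous density,
\eqref{eq:sandwich} is achieved at some finite depth, provided the safe set is
compact and the closed safe and target sets have boundaries of measure zero
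(Theorem~\ref{thm:nonlin}).
\item[d)] For $N=1$, $n\ge2$, and small $\delta$, the horizon in a) has
optimal order among linear, convex constructions with a scalar disturbance
and boundedly many target membership constraints per step
(Proposition~\ref{prop:lower}).
\end{enumerate}

The construction combines several known ideas. Carrying a probability level as
a controlled state is due to Bouchard, Elie, and Touzi \cite{bouchard2009}.
Risk allocation is treated as a decision in \cite{ono2008}, and the
disturbance set is treated as a decision in \cite{zhang2017}. Splitting a
claim in two and letting an adversary challenge one half is standard in
complexity theory \cite{chandra1981}. Adapting cuts to the mass on either side
comes from classical proofs of the Brunn--Minkowski and Pr\'ekopa--Leindler
inequalities \cite{hadwiger1956,gardner2002}. What we add is a combination of
these ideas that is convex, has bounded dimension, and admits a universal
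error bound.

Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:robust} builds
the augmented system and its LTI realization. Section~\ref{sec:approx} proves
the inclusions and gives the algorithm. Section~\ref{sec:examples} presents
two analytical examples, and Section~\ref{sec:conclusion} concludes.

\section{Problem Statement}\label{sec:problem}

We write $\mathbb{Z}_{[a,b]}$ for the integers from $a$ to $b$,
$\ONE_{\mathcal S}$ for an indicator function, $\oplus$ and $\ominus$ for the
Minkowski sum and difference, and $|J|$ for the length of an interval $J$. For
a vector $\omega$, let $\omega_{1:i}=(\omega_1,\dots,\omega_i)$. Logarithms are
natural unless marked, and $\log0=-\infty$. A function $g\ge0$ is log-concave
if $\log g$ is concave. A concave function is polyhedral if its hypograph is a
polyhedron. We abbreviate upper semicontinuous to u.s.c.

\subsection{System formulation}

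The system is
\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k,u_k)+w_k,\qquad x_k\in\R^n,\quad u_k\in\cU\subseteq\R^m,
\end{equation}
with safe set $\cK$, target set $\cT$, and horizon $N\ge1$. As in
\cite{gleason2021}, we assume throughout that $f$ is continuous, $\cU$ is
nonempty and compact, and $\cK,\cT$ are closed. In the stochastic problem, the
$w_k$ are independent with a common density $\psi$. The following assumption
is used only where stated.

\begin{assum}\label{as:cvx}
The dynamics are linear, $f(x,u)=Ax+Bu$, the sets $\cK,\cT,\cU$ are convex and
compact, and $\psi$ is log-concave.
\end{assum}

\subsection{Robust reach-avoid sets}

For $\cE\subseteq\R^n$, the robust reach-avoid set $\cD_t(\cT,\cK,\cE)$
consists of the initial states from which some sequence of state-feedback laws
ensures $x_0,\dots,x_{t-1}\in\cK$ and $x_t\in\cT$ whenever all $w_k$ lie in
$\cE$. With $\mathscr{R}_1(\mathcal S)=\{x:\exists u\in\cU,\ f(x,u)\in\mathcal
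S\}$, it satisfies \cite{bertsekas1971,gleason2017}
\begin{equation}\label{eq:classical}
\cD_0=\cT,\qquad \cD_t=\cK\cap\mathscr{R}_1(\cD_{t-1}\ominus\cE).
\end{equation}

\subsection{Stochastic reach-avoid level-sets}

Let $V_k(x)$ be the largest probability of meeting the reach-avoid objective
from $x$ with a Markov policy when $k$ steps remain. Then \cite{summers2010}
\begin{equation}\label{eq:dp}
V_0=\ONE_{\cT},\qquad
V_{k+1}(x)=\ONE_{\cK}(x)\max_{u\in\cU}\int V_k(f(x,u)+w)\,\psi(w)\,dw,
\end{equation}
and $\cL_N(\beta)=\{x:V_N(x)\ge\beta\}$. The convolution of a bounded function
with an integrable one is continuous. Hence the maximum is attained, and the
restriction of $V_{k+1}$ to $\cK$ is continuous. The main theorem of
\cite{gleason2017} reads
\begin{equation}\label{eq:gvo}
\mathbb{P}(w_k\in\cE)=\beta^{1/N}\quad\Longrightarrow\quad
\cD_N(\cT,\cK,\cE)\subseteq\cL_N(\beta).
\end{equation}

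\subsection{Problem statements}

\begin{prob}\label{pr:one}
Find an augmented system whose robust reach-avoid set yields a subset
$\cA_d(\beta)$ of every level-set $\cL_N(\beta)$, and a Markov policy that
certifies it.
\end{prob}
\begin{prob}\label{pr:two}
Under Assumption~\ref{as:cvx}, express $\cA_d(\beta)$ through the recursion
\eqref{eq:classical} for an LTI system with convex, compact constraints.
\end{prob}
\begin{prob}\label{pr:three}
Given $\delta$, determine a depth for which \eqref{eq:sandwich} holds.
\end{prob}
\begin{probG}
For a linear system with Gaussian noise and polytopic sets, give a small
polytopic description of the augmented problem.
\end{probG}

\section{Augmented Robust Reach-Avoid Set Computation}\label{sec:robust}

We first define the augmented system and its set recursion. We then describe
the resulting sets by value functions, and solve Problem~\ref{pr:two}.

\subsection{Iterative computation for the augmented system}

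We normalize the disturbance to the unit cube. For $\theta\in(0,1)$, a
\emph{$\theta$-model} consists of $\mu\in\R^n$, an invertible matrix $G$, and
a u.s.c.\ function $\rho:[0,1]^n\to[0,\infty)$ such that
\[
\rho(\omega)\le|\det G|\,\psi(\mu+G\omega)\ \text{ for almost every }\omega,
\qquad \int\rho\ge1-\theta .
\]
We fix an upper bound $\bar\rho\ge1$ for $\rho$. For every Borel function
$\varphi:\R^n\to[0,1]$,
\begin{equation}\label{eq:model}
0\le\int\varphi(w)\psi(w)\,dw-\int\varphi(\mu+G\omega)\rho(\omega)\,d\omega
\le\theta .
\end{equation}

If $\psi$ is continuous, its restriction to a large box gives a $\theta$-model
with continuous $\rho$. If $\psi$ is log-concave, there is a $\theta$-model
with $\log\rho$ concave and polyhedral. To see this, take a dense sequence in
the interior $\Omega$ of $\{\psi>0\}$. Let $h_l$ be the least concave function
that agrees with $\log\psi$ at the first $l$ points. Each $h_l$ is polyhedral
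with bounded domain, and $h_l\uparrow\log\psi$ on $\Omega$ because $\log\psi$
is concave and continuous there. By monotone convergence, $\int e^{h_l}\ge
1-\theta$ for large $l$. It remains to rescale a box containing the domain of
$h_l$ to the unit cube.

Fix a $\theta$-model and an integer depth $d\ge2$, and set
\[
q=2^d,\qquad \tau=q^{-2},\qquad S=\log(1/\tau),\qquad
\varepsilon=q^{-3}/\bar\rho .
\]
Fix also a u.s.c., log-concave function $\lambda:[0,1]\to[0,1]$ with
\begin{equation}\label{eq:lambda}
\ell-\varepsilon\le\lambda(\ell)\le\ell .
\end{equation}
One may take $\lambda(\ell)=\ell$. The extra freedom is needed only to obtain
polytopes in Section~\ref{sub:gauss}.

The augmented state is $z=(x,\omega,a,b,s)$, and it ranges over
\[
\cZ=\{z\in\R^{2n+3}:\ \omega\in[0,1]^n,\ 0\le a\le b\le1,\ s\le S\}.
\]
At step $j$, the controller proposes two successors $z^0,z^1$, subject to
$(z,z^0,z^1)\in\Gamma_j\subseteq\cZ^3$. The disturbance then picks
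$\xi\in\Xi_j$, and the next state is $z^\xi=(1-\xi)z^0+\xi z^1$. There are five
kinds of step. In each, components that are not mentioned are copied from $z$.
\begin{itemize}
\item \emph{Check:} $x\in\cK$ and $z^0=z^1=z$.
\item \emph{Control:} $z^0=z^1$, and $x^0=f(x,u)$ for some $u\in\cU$.
\item \emph{Split:} $a\le a^0\le b^0\le a^1\le b^1\le b$ and
$s^0+s^1\le2s+2\log2$.
\item \emph{Draw $i$:} $\omega_i^0=a$, $\omega_i^1=b$,
$(a^0,b^0)=(a^1,b^1)=(0,1)$, and $s^0=s^1\le s+\log\lambda(b-a)$.
\item \emph{Update:} $z^0=z^1$, $x^0=x+\mu+G\omega$, and
$s^0\le s+\log\rho(\omega)$.
\end{itemize}
We take $\Xi_j=\{0,1\}$ for a split and $\Xi_j=[0,1]$ otherwise. A
\emph{period} starts with a check and a control step. Next, for each
$i=1,\dots,n$ in turn, it has $d$ splits followed by draw $i$. It ends with an
update. The system runs for $N$ periods, so the period length and the horizon
are
\[
P=n(d+1)+3,\qquad H=NP .
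\]

Informally, the controller claims that the values in $[a,b]$ of the current
noise coordinate contribute at least $e^{-s}$ to the integral in
\eqref{eq:dp}. A split replaces this claim by two claims, and the disturbance
challenges one of them. The natural requirement
$e^{-s^0}+e^{-s^1}\ge e^{-s}$ is not convex. Our linear constraint implies it
by the arithmetic--geometric mean inequality. Nothing is lost when the two
parts contribute equally, which the controller can arrange because it chooses
the cut.

The robust reach-avoid sets of the augmented system are
\begin{align}
\cC_H&=\{z\in\cZ:\ x\in\cT,\ s\ge0\},\label{eq:CH}\\
\cC_j&=\{z:\ \exists z^0,z^1\text{ with }(z,z^0,z^1)\in\Gamma_j
\text{ and }z^\xi\in\cC_{j+1}\ \forall\xi\in\Xi_j\}.\label{eq:Cj}
\end{align}
For $\beta\in(0,1]$, we define
\begin{equation}\label{eq:Ad}
z(x,\beta)=\big(x,\,0,\,0,\,1,\,\min\{S,\log(1/\beta)\}\big),\qquad
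\cA_d(\beta)=\{x:\ z(x,\beta)\in\cC_0\}.
\end{equation}

\begin{lemma}\label{lem:cvx}
Let Assumption~\ref{as:cvx} hold and let $\rho$ be log-concave. Then every
$\Gamma_j$ is closed and convex, every $\cC_j$ is convex, and
\begin{equation}\label{eq:proj}
\cC_j=\operatorname{proj}_z\big(\Gamma_j\cap
(\cZ\times\cC_{j+1}\times\cC_{j+1})\big).
\end{equation}
\end{lemma}
\begin{proof}
The sets $\cK$ and $B\cU$ are closed and convex, and $\log\lambda$ and
$\log\rho$ are u.s.c.\ and concave. Hence each $\Gamma_j$ is closed and
convex. The set $\cC_H$ is convex. If $\cC_{j+1}$ is convex, it contains a
segment exactly when it contains both endpoints. This gives \eqref{eq:proj},
and so $\cC_j$ is convex.
\end{proof}

\subsection{Maxmin value functions}

Let $[v]_\tau=v$ if $v\ge\tau$, and $[v]_\tau=0$ otherwise. For a u.s.c.\
function $g:[0,1]\to[0,\infty)$ and $0\le a\le b\le1$, define
\begin{align*}
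Q_0g(a,b)&=\Big[\lambda(b-a)\inf_{[a,b]}g\Big]_\tau,\\
Q_{l+1}g(a,b)&=\sup_{a\le a^0\le b^0\le a^1\le b^1\le b}
2\sqrt{Q_lg(a^0,b^0)\,Q_lg(a^1,b^1)},
\end{align*}
and $\cI_dg=Q_dg(0,1)$. We substitute $\cI_d$ for each one-dimensional
integral in \eqref{eq:dp}. Starting from $W_0=\ONE_{\cT}$, let
\begin{align}
F_{k,n}(y,\omega)&=\rho(\omega)\,W_k(y+\mu+G\omega),\nonumber\\
F_{k,i-1}(y,\omega_{1:i-1})&=\cI_d\big[F_{k,i}(y,\omega_{1:i-1},\cdot)\big],
\qquad i=n,\dots,1,\nonumber\\
W_{k+1}(x)&=\ONE_{\cK}(x)\sup_{u\in\cU}F_{k,0}(f(x,u)).\label{eq:W}
\end{align}

\begin{lemma}\label{lem:basic}
The functions $W_k$ and $F_{k,i}$ are u.s.c., and all the suprema above are
attained. Moreover, $W_k\le1$, $F_{k,i}\le\bar\rho$, and
\begin{equation}\label{eq:upper}
Q_lg(a,b)\le\int_a^bg,\qquad F_{k,0}(y)\le\int W_k(y+w)\psi(w)\,dw .
\end{equation}
Every nonzero value of $Q_lg$ or of $W_k$ is at least $\tau$.
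\end{lemma}
\begin{proof}
Let $g(\zeta,t)$ be bounded and jointly u.s.c.\ in $t$ and a parameter
$\zeta$. Then $\inf_{\xi\in[0,1]}g(\zeta,(1-\xi)a+\xi b)$ is u.s.c.\ in
$(\zeta,a,b)$, being an infimum of u.s.c.\ functions. For bounded nonnegative
functions, this property is preserved by products and by the nondecreasing,
right-continuous maps $[\cdot]_\tau$ and $\sqrt{\cdot}$. It is also preserved
by maximizing over a variable in a compact set, and the maximum is attained.
The ordering constraints in $Q_{l+1}$ can be imposed by multiplying by the
indicator of a closed set. The first assertion follows by induction.

The first inequality in \eqref{eq:upper} holds for $l=0$ by \eqref{eq:lambda},
and passes from $l$ to $l+1$ because $2\sqrt{vv'}\le v+v'$. Suppose that
$W_k\le1$. Then $F_{k,i}\le\bar\rho$ for all $i$, and
$F_{k,0}(y)\le\int F_{k,n}(y,\omega)\,d\omega$. By \eqref{eq:model}, this
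gives the second inequality, and hence $W_{k+1}\le1$. The last assertion holds
for $Q_0g$ and $W_0$, and the recursions preserve it.
\end{proof}

Consider a step $j$ in a period that is followed by $k$ further periods. Define
\[
\Psi_j(z)=\begin{cases}
W_{k+1}(x)&\text{at the check},\\
\max_{u\in\cU}F_{k,0}(f(x,u))&\text{at the control step},\\
Q_l\big[F_{k,i}(x,\omega_{1:i-1},\cdot)\big](a,b)
&\text{in the block for coordinate $i$, with $l\in\mathbb{Z}_{[0,d]}$
splits left before its draw},\\
F_{k,n}(x,\omega)&\text{at the update},
\end{cases}
\]
and $\Psi_H(z)=W_0(x)$.

\begin{prop}\label{prop:value}
Let $z\in\cZ$, with $(a,b)=(0,1)$ unless step $j$ is a split or a draw. Then
$z\in\cC_j$ if and only if $\Psi_j(z)\ge e^{-s}$. In particular,
$\cA_d(\beta)=\{x:W_N(x)\ge\beta\}$ for all $\beta\in(0,1]$.
\end{prop}
\begin{proof}
The condition on $(a,b)$ passes from a state to its successors. We use
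backward induction on $j$. The case $j=H$ is \eqref{eq:CH}. The check and
control steps follow directly from \eqref{eq:W}.

At an update, $z\in\cC_j$ exactly when $W_k(x^0)\ge e^{-s^0}$ for some
$s^0\le\min\{S,s+\log\rho(\omega)\}$. This means that $W_k(x^0)\ge\tau$ and
$\rho(\omega)W_k(x^0)\ge e^{-s}$. The second inequality implies the first by
Lemma~\ref{lem:basic}.

Now put $g=F_{k,i}(x,\omega_{1:i-1},\cdot)$. At draw $i$, the bound $s^0\le S$
is automatic because $\lambda\le1$. Hence $z\in\cC_j$ exactly when
$\lambda(b-a)\inf_{[a,b]}g\ge e^{-s}$. Since $e^{-s}\ge\tau$, this is
equivalent to $Q_0g(a,b)\ge e^{-s}$.

At a split with $l+1$ splits left, any admissible proposal with
$z^0,z^1\in\cC_{j+1}$ gives
\[
Q_{l+1}g(a,b)\ge2e^{-(s^0+s^1)/2}\ge e^{-s}.
\]
Conversely, suppose that $Q_{l+1}g(a,b)\ge e^{-s}$. Take maximizing intervals
and set $s^\xi=-\log Q_lg(a^\xi,b^\xi)$ for $\xi=0,1$. These numbers are at
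most $S$ by Lemma~\ref{lem:basic}. The proposal is therefore admissible, and
$z^0,z^1\in\cC_{j+1}$.

Finally, $x\in\cA_d(\beta)$ means that $W_N(x)\ge\max\{\tau,\beta\}$. By
Lemma~\ref{lem:basic}, this is equivalent to $W_N(x)\ge\beta$.
\end{proof}

\subsection{Realization as an LTI system}

The augmented system is periodic, and its disturbance multiplies its input. In
the convex case, both features can be removed.

\begin{theorem}\label{thm:lti}
Let Assumption~\ref{as:cvx} hold and let $\rho$ be log-concave. There is a
system $\hat x_{j+1}=\hat A\hat x_j+\hat B\hat u_j+\hat w_j$ with $10n+19$
states, convex and compact sets $\hat\cK,\hat\cT,\hat\cU$, a line segment
$\hat\cE$, and injective affine maps $\iota_\beta$, such that
\[
\cA_d(\beta)=\{x:\ \iota_\beta(x)\in\cD_H(\hat\cT,\hat\cK,\hat\cE)\}
\qquad\text{for all }\beta\in(0,1].
\]
If $\cK,\cT,\cU$ are polytopes and $\log\rho,\log\lambda$ are polyhedral, then
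$\hat\cK,\hat\cT,\hat\cU$ are polytopes.
\end{theorem}
\begin{proof}
Let $\mathcal X_0$ be a compact box containing $\cK$, $\cT$, and
$A\cK\oplus B\cU$. Define the polytope
$\cZ_0=\{z\in\cZ:x\in\mathcal X_0,\ s\ge-\log\bar\rho\}$, and let $M$ be its
diameter in the maximum norm. Let $\Theta$ be the planar rotation by $2\pi/P$,
let $c_j=\Theta^j(1,0)^\top$, and set
\[
\hat\Gamma=\conv\bigcup_{j=0}^{P-1}\big(\Gamma_j\cap\cZ_0^3\big)\times\{c_j\}.
\]
The points $c_0,\dots,c_{P-1}$ are distinct extreme points of the unit disk.
So the section of $\hat\Gamma$ at $c_j$ is exactly $\Gamma_j\cap\cZ_0^3$.

The state is $\hat x=(z,z^0,z^1,r^0,r^1,\xi^-,\xi,c)$, of dimension
$5(2n+3)+4$. The input is $\hat u=(v,v^0,v^1)\in\hat\cU=\cZ_0^3$. The next
state is
\[
\hat x^+=\big(v,\ v^0,\ v^1,\ v-z^0,\ v-z^1,\ \xi,\ \xi^+,\ \Theta c\big),
\]
where $\xi^+\in[0,1]$ is the disturbance. Thus $\hat\cE$ is the unit segment
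along the $\xi$-axis. Both $\hat\cK$ and $\hat\cT$ impose
\begin{equation}\label{eq:bigM}
\|r^0\|_\infty\le M\xi^-,\qquad\|r^1\|_\infty\le M(1-\xi^-),\qquad
0\le\xi\le1 .
\end{equation}
In addition, $\hat\cK$ requires $(z,z^0,z^1,c)\in\hat\Gamma$. The set
$\hat\cT$ requires $z\in\cC_H$, $(z,z^0,z^1)\in\cZ_0^3$, and $c=c_0$. These
sets are convex and compact, and they are polytopes in the polyhedral case.
With $z_0=z(x,\beta)$, put $\iota_\beta(x)=(z_0,z_0,z_0,0,0,0,0,c_0)$.

Suppose that $z_0\in\cC_0$. Step $0$ is a check, so $(z_0,z_0)$ is a proposal
that witnesses this in \eqref{eq:Cj}. At time $j$, apply
$v=(1-\xi)z^0+\xi z^1$, which lies in $\cC_{j+1}$ by convexity. Let
$(v^0,v^1)$ witness $v\in\cC_{j+1}$, or let $v^0=v^1=v$ if $j+1=H$. All states
and proposals produced in this way lie in $\cZ_0$. Indeed, their
$x$-components lie in $\cK$, $A\cK\oplus B\cU$, or $\cT$. They also satisfy
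$e^{-s}\le\bar\rho$, by Proposition~\ref{prop:value} and
Lemma~\ref{lem:basic}. Since $v-z^0=\xi(z^1-z^0)$ and
$v-z^1=(1-\xi)(z^0-z^1)$, the constraints \eqref{eq:bigM} hold as well. Hence
$\iota_\beta(x)\in\cD_H$.

Conversely, fix a policy that succeeds from $\iota_\beta(x)$. We show by
backward induction that $z\in\cC_j$ for every state reachable at time $j$. For
$j=H$, this is part of the target constraint. For $1\le j<H$, the safe set
gives $(z,z^0,z^1)\in\Gamma_j$. The two states obtained by setting $\xi=0$ and
$\xi=1$ are also reachable. By \eqref{eq:bigM} at time $j+1$, the policy must
apply $v=z^0$ in the first and $v=z^1$ in the second. So
$z^0,z^1\in\cC_{j+1}$, and $z\in\cC_j$ by \eqref{eq:proj}. At $j=0$ only
$\xi=0$ occurs, which suffices because $z^0=z^1$.
\end{proof}

The matrix $\hat A$ is singular, so $\mathscr R_1$ in \eqref{eq:classical} is
computed as a preimage.

\section{Two-Sided Approximation of Stochastic Reach-Avoid Level-Sets}
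\label{sec:approx}

We now return to the stochastic system. The first result solves
Problem~\ref{pr:one} and needs no convexity.

\begin{theorem}\label{thm:sound}
Let $f$ be continuous, $\cU$ compact, and $\cK,\cT$ closed. For every
$\theta$-model and every $d\ge2$, there is a Borel Markov policy whose
probability of success from each $x$ is at least $W_N(x)$. Hence
$\cA_d(\beta)\subseteq\cL_N(\beta)$ for all $\beta\in(0,1]$.
\end{theorem}
\begin{proof}
A u.s.c.\ function on $\R^n\times\cU$, with $\cU$ compact, has a maximizer in
$u$ that is a Borel function of $x$ \cite[Prop.~7.33]{bertsekas1978}. Let
$\pi_k$ be such a maximizer of $F_{k,0}(f(x,u))$, and apply it when $k+1$
steps remain. By \eqref{eq:upper},
\[
W_{k+1}(x)\le\ONE_{\cK}(x)\int W_k\big(f(x,\pi_k(x))+w\big)\psi(w)\,dw .
\]
The success probabilities of this policy satisfy the same recursion with
equality, starting from $\ONE_\cT=W_0$. By induction, they dominate $W_k$.
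Thus $W_k\le V_k$, and Proposition~\ref{prop:value} gives the inclusion.
\end{proof}

For Problem~\ref{pr:three}, we need lower bounds on $\cI_d$.

\begin{lemma}\label{lem:quad}
Let $g:[0,1]\to[0,\bar\rho]$ be u.s.c. For a closed interval $J\subseteq[0,1]$,
put $\alpha(J)=|J|\inf_Jg$.
\begin{enumerate}
\item[(a)] If $J_1,\dots,J_q$ have disjoint interiors and
$\alpha(J_i)\ge2\tau$ for all $i$, then
$\cI_dg\ge(q-1)\prod_i\alpha(J_i)^{1/q}$.
\item[(b)] If $J_1,\dots,J_p$ have disjoint interiors and $1\le p\le q$, then
$\cI_dg\ge\sum_i\alpha(J_i)-4p\bar\rho/q$.
\item[(c)] If $g$ is log-concave, then $\cI_dg\ge\gamma\int_0^1g-6/q$, where
\[
\gamma=\frac{q-1}{q+2}\,q^{-2/q}\ \ge\ 1-\frac{2d+3}{q}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:lambda},
\[
\lambda(|J_i|)\inf_{J_i}g\ge\alpha(J_i)-\tau/q\ge(1-1/q)\,\alpha(J_i)\ge\tau .
\]
So the value of $Q_0g$ on $J_i$ is at least $(1-1/q)\alpha(J_i)$. Order the
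intervals from left to right. Consider any interval that contains $2^l$
consecutive ones, where $l\ge1$. By induction on $l$, the value of $Q_lg$ on it
is at least $2^l$ times the geometric mean of their values of $Q_0g$. Take
$l=d$.

(b) Let $\sigma=\sum_i\alpha(J_i)\le\bar\rho$ and $\alpha_0=\sigma/(q+p)$. If
$\alpha_0<2\tau$, then $\sigma<4/q$ and there is nothing to prove. Otherwise,
from each $J_i$ with $\alpha(J_i)>0$, cut $\lfloor\alpha(J_i)/\alpha_0\rfloor$
nonoverlapping subintervals of length $\alpha_0/\inf_{J_i}g$. This gives at
least $\sigma/\alpha_0-p=q$ intervals, each with $\alpha\ge\alpha_0$. By (a),
\[
\cI_dg\ge(q-1)\alpha_0=\sigma-\frac{p+1}{q+p}\,\sigma\ge\sigma-2p\bar\rho/q .
\]

(c) Extend $g$ by zero to $\R$. Let $\Phi(t)=\int_{-\infty}^tg$ and
$Y=\Phi(1)$. We may assume $Y\ge6/q$. Since $q\ge4$, this gives
$Y\ge4(q+2)\tau$.

On the interval where $0<\Phi<Y$, we have $g>0$ and
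\[
\frac{\Phi(t)}{g(t)}=\int_0^\infty\frac{g(t-r)}{g(t)}\,dr .
\]
By log-concavity, the integrand is nondecreasing in $t$. Hence $\Phi/g$ is
nondecreasing, and by symmetry $(Y-\Phi)/g$ is nonincreasing. For $t\le t'$ in
this interval, it follows that
\begin{equation}\label{eq:ratio}
\frac{g(t)}{g(t')}\ge\frac{\Phi(t)}{\Phi(t')},\qquad
\frac{g(t')}{g(t)}\ge\frac{Y-\Phi(t')}{Y-\Phi(t)} .
\end{equation}

Choose $t_1<\dots<t_{q+1}$ with $\Phi(t_i)=iY/(q+2)$, and let
$J_i=[t_i,t_{i+1}]$. By \eqref{eq:ratio},
$\inf_{J_i}g\ge\kappa_i\sup_{J_i}g$, where
\[
\kappa_i=\min\Big\{\frac{i}{i+1},\ \frac{q+1-i}{q+2-i}\Big\}\ge\frac12 .
\]
Therefore $\alpha(J_i)\ge\kappa_i\int_{J_i}g=\kappa_iY/(q+2)\ge2\tau$. The
product of the $\kappa_i$ telescopes:
\[
\prod_{i=1}^q\kappa_i=\Big(\prod_{i=1}^{q/2}\frac{i}{i+1}\Big)^2
=(q/2+1)^{-2}\ge q^{-2}.
\]
Part (a) now gives $\cI_dg\ge\gamma Y$. The bound on $\gamma$ follows from
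$(q-1)/(q+2)\ge1-3/q$ and $q^{-2/q}\ge1-2d/q$.
\end{proof}

Part (c) involves no derivative or length scale of $g$. This is why the error
in our main theorem is independent of the problem data.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:cvx} hold, and take a $\theta$-model with log-concave
$\rho$. Then, for every $d\ge2$ and every $x$,
\begin{equation}\label{eq:rate}
0\le V_N(x)-W_N(x)\le N\theta+nN(2d+9)\,2^{-d}.
\end{equation}
Given $\delta\in(0,1/2]$, take $\theta=\delta/(2N)$ and the least $d\ge2$ with
$2^d\ge2nN(2d+9)/\delta$. Then the LTI system of Theorem~\ref{thm:lti}
satisfies
\[
\cL_N(\beta+\delta)\ \subseteq\
\iota_\beta^{-1}\big(\cD_H(\hat\cT,\hat\cK,\hat\cE)\big)\ \subseteq\
\cL_N(\beta)\qquad\text{for all }\beta\in(0,1],
\]
with $H=O(nN\log(nN/\delta))$ and a universal constant. The policy of
Theorem~\ref{thm:sound} is within $\delta$ of optimal from every state.
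\end{theorem}
\begin{proof}
We first check that $W_k$ and $F_{k,i}$ are log-concave. A function $\Psi$
with values in $\{0\}\cup[\tau,\infty)$ is log-concave whenever the set
$\{(\zeta,s):s\le S,\ \Psi(\zeta)\ge e^{-s}\}$ is convex, because this set
contains the graph of $-\log\Psi$ over $\{\Psi>0\}$. For $W_k$, and for
$F_{k,i}$ with $i<n$, this set is an affine section of some $\cC_j$ by
Proposition~\ref{prop:value}. It is convex by Lemma~\ref{lem:cvx}. The
remaining function $F_{k,n}$ is a product of log-concave functions.

We may thus apply Lemma~\ref{lem:quad}(c) to each coordinate in turn. Since
$0<\gamma<1$ and $\int F_{k,n}(y,\omega)\,d\omega\le1$,
\[
F_{k,0}(y)\ge\gamma^n\int F_{k,n}(y,\omega)\,d\omega-\frac{6n}{q}
\ge\int F_{k,n}(y,\omega)\,d\omega-\frac{n(2d+9)}{q}.
\]
Let $\Delta_k=\sup(V_k-W_k)$, which is nonnegative. By \eqref{eq:model},
\[
\int F_{k,n}(y,\omega)\,d\omega\ge\int V_k(y+w)\psi(w)\,dw-\Delta_k-\theta .
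\]
Set $y=f(x,u)$ and maximize over $u$. This gives
$\Delta_{k+1}\le\Delta_k+\theta+n(2d+9)/q$. As $\Delta_0=0$, we obtain the
upper bound in \eqref{eq:rate}. The lower bound is Theorem~\ref{thm:sound}.

For the stated $\theta$ and $d$, the right side of \eqref{eq:rate} is at most
$\delta$. Moreover, $d$ depends only on $nN/\delta$, and
$d=(1+o(1))\log_2(nN/\delta)$ as $nN/\delta\to\infty$. The remaining claims
follow from Proposition~\ref{prop:value} and Theorems~\ref{thm:lti}
and~\ref{thm:sound}.
\end{proof}

In the setting of Theorem~\ref{thm:main}, $\cA_d(\beta)$ contains every
underapproximation of $\cL_N(\beta+\delta)$, including those of
\cite{gleason2017,gleason2021,vinod2021}. The same computation also provides
an overapproximation, since $\cL_N(\beta)\subseteq\cA_d(\beta-\delta)$ for
$\beta>\delta$.

Without convexity, the recursion still converges under mild conditions, but
the required depth depends on the problem.

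\begin{theorem}\label{thm:nonlin}
Let $f$ be continuous, $\cU$ compact, and $\cK,\cT$ closed. Fix a
$\theta$-model with continuous $\rho$.
\begin{enumerate}
\item[(a)] Suppose that $\cK$ is compact and that $\partial\cK$ and
$\partial\cT$ have Lebesgue measure zero. Then, for every $\delta>N\theta$,
\eqref{eq:sandwich} holds for all sufficiently large $d$.
\item[(b)] Suppose that $\rho$ and all the functions
$\omega\mapsto V_k(y+\mu+G\omega)$, with $k<N$ and $y\in\R^n$, have total
variation at most $\nu$ on every axis-parallel segment of the cube. Then
\eqref{eq:sandwich} holds with
$\delta=N\theta+nN(2\nu+8)\bar\rho\,2^{-d/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:value} and Theorem~\ref{thm:sound}, it suffices to
show that $V_N-W_N\le\delta$.

(a) We mark the depth by a superscript. For a sequence of functions $g^d$, let
\[
\underline g(\zeta)=\sup_{r\ge2}\ \inf\{g^d(\zeta'):\ d\ge r,\
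\|\zeta'-\zeta\|\le1/r\}.
\]
This function is lower semicontinuous. We claim that
\begin{equation}\label{eq:fatou}
\underline F_{k,i-1}(\zeta)\ge\int_0^1\underline F_{k,i}(\zeta,t)\,dt .
\end{equation}
Divide $[0,1]$ into $p$ equal closed intervals, and let $\sigma_p$ be the
corresponding lower sum of $\underline F_{k,i}(\zeta,\cdot)$. Fix $\eta>0$. By
compactness, on each interval $J$ we have
$F^d_{k,i}(\zeta',\cdot)\ge\min_J\underline F_{k,i}(\zeta,\cdot)-\eta$ for all
large $d$ and all $\zeta'$ near $\zeta$. Lemma~\ref{lem:quad}(b) then gives
$F^d_{k,i-1}(\zeta')\ge\sigma_p-\eta-4p\bar\rho/q$. Hence
$\underline F_{k,i-1}(\zeta)\ge\sigma_p$. Let $p$ run through the powers of
two. By lower semicontinuity, the step functions defining $\sigma_p$ increase
almost everywhere to $\underline F_{k,i}(\zeta,\cdot)$. This proves
\eqref{eq:fatou}.

Next we show by induction that $\underline W_k\ge V_k-k\theta$ outside the
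null set $\partial\cK\cup\partial\cT$. This is clear for $k=0$. If it holds for
$k$, then \eqref{eq:fatou}, the continuity of $\rho$, and \eqref{eq:model}
give, for every $y$,
\begin{equation}\label{eq:lowlim}
\underline F_{k,0}(y)\ge\int\rho(\omega)\,\underline W_k(y+\mu+G\omega)\,
d\omega\ge\int V_k(y+w)\psi(w)\,dw-(k+1)\theta .
\end{equation}
For $x$ in the interior of $\cK$, the continuity of $f$ gives
$\underline W_{k+1}(x)\ge\underline F_{k,0}(f(x,u))$ for every $u\in\cU$. For
$x\notin\cK$, we have $V_{k+1}(x)=0$. This completes the induction.

Suppose that $W_N^d(x_d)<V_N(x_d)-\delta$ for infinitely many $d$. Then
$x_d\in\cK$, and along a subsequence $x_d\to x\in\cK$. Let $u$ attain the
maximum that defines $V_N(x)$. Since
$W^d_N(x_d)\ge F^d_{N-1,0}(f(x_d,u))$, \eqref{eq:lowlim} gives
$\liminf W_N^d(x_d)\ge V_N(x)-N\theta$. But $V_N(x_d)\to V_N(x)$ and
$\delta>N\theta$, a contradiction.

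(b) Fix $k$ and $y$, and let $\Delta_k=\sup(V_k-W_k)$. Put
\[
F_n^*(\omega)=\rho(\omega)\max\{V_k(y+\mu+G\omega)-\Delta_k,\,0\}
\le F_{k,n}(y,\omega).
\]
Let $F_i^*$ be its integral over $\omega_{i+1},\dots,\omega_n$. Each $F_i^*$
has variation at most $2\bar\rho\nu$ in $\omega_i$. Suppose that
$F_{k,i}(y,\cdot)\ge F_i^*-\eta$. Over $p=\lceil\sqrt q\rceil$ equal intervals
in $\omega_i$, the lower sum of $F_{k,i}$ is then at least
$F^*_{i-1}-\eta-2\bar\rho\nu/p$. By Lemma~\ref{lem:quad}(b),
\[
F_{k,i-1}(y,\cdot)\ge F_{i-1}^*-\eta-(2\nu+8)\bar\rho\,q^{-1/2}.
\]
Applying this $n$ times and using \eqref{eq:model}, we obtain
$\Delta_{k+1}\le\Delta_k+\theta+n(2\nu+8)\bar\rho\,q^{-1/2}$. Summing over $k$
finishes the proof.
\end{proof}

A finite $\nu$ exists, for example, in the following case. The map $f$ is
Lipschitz in $x$, uniformly in $u$. The density $\psi$ is $C^1$ with integrable
gradient, and $\rho$ comes from restricting it to a box. Every line meets $\cK$
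and $\cT$ in a bounded number of intervals. Indeed, each $V_k$ with $k\ge1$ is
then $\ONE_\cK$ times a bounded Lipschitz function.

\subsection{Polytopic description for a Gaussian disturbance}\label{sub:gauss}

We now solve Problem 3a. We approximate the square by repeated folding and the
exponential by repeated squaring. Both devices are known; see
\cite{bental2001,yarotsky2017} for the first and \cite{bental2001b} for conic
representations of powers.

\begin{prop}\label{prop:gauss}
Let the dynamics be linear, let $\cK,\cT,\cU$ be polytopes, and let $w_k$ be
Gaussian with mean $\bar w$ and covariance $\Sigma\succ0$. In
Theorem~\ref{thm:main}, one can choose the $\theta$-model and $\lambda$ so that
$\hat\cK,\hat\cT,\hat\cU$ are polytopes. Each is a projection of a polyhedron
whose number of inequalities is polynomial in $n$, $\log(N/\delta)$, and the
number of inequalities defining $\cK,\cT,\cU$.
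\end{prop}
\begin{proof}
On $[-1,1]$, define $\phi_0=1$ and
\[
\phi_{l+1}(t)=\min_{|t|\le p\le1}\Big\{p-\tfrac14+\tfrac14\phi_l(2p-1)\Big\}.
\]
Since $p-\frac14+\frac14(2p-1)^2=p^2$, induction gives
$t^2\le\phi_l(t)\le\min\{1,t^2+4^{-l}\}$. The function $\phi_l$ is
nondecreasing on $[0,1]$. Its epigraph is a projection of a polyhedron with
$O(l+1)$ inequalities.

\emph{The model.} Let $R=\sqrt{2\log(4n/\theta)}$, $G=2R\Sigma^{1/2}$, and
$\mu=\bar w-R\Sigma^{1/2}(1,\dots,1)^\top$. Take the least $l$ with
$nR^24^{-l}\le\theta$, and set
\[
\rho(\omega)=\Big(\frac{2R}{\sqrt{2\pi}}\Big)^n
\exp\Big(-\frac{R^2}{2}\sum_{i=1}^n\phi_l(2\omega_i-1)\Big).
\]
With the square in place of $\phi_l$, this would equal
$|\det G|\psi(\mu+G\omega)$. That function has mass at least
$1-2ne^{-R^2/2}=1-\theta/2$ on the cube. The function $\rho$ lies below it, and
above $e^{-\theta/2}$ times it. So we have a $\theta$-model, and we may take
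$\bar\rho=R^n$.

\emph{The function $\lambda$.} Let $h=\lceil\log_2(4/\varepsilon)\rceil$ and
$L=\log(2/\varepsilon)\le2^h$. For $r\in[-L,0]$, put
\[
\chi(r)=\phi_h^{\circ h}(1+2^{-h}r)+2^{-h},
\]
where $\phi_h^{\circ h}$ is the $h$-fold composition. We have
\[
1\ge e^{-r}(1+2^{-h}r)^{2^h}\ge(1-4^{-h}r^2)^{2^h}\ge1-2^{-h}r^2 .
\]
As $r^2e^r\le1$, it follows that $0\le e^r-(1+2^{-h}r)^{2^h}\le2^{-h}$. Each
use of $\phi_h$ in place of a squaring at most doubles the previous error and
adds $4^{-h}$. So the composition exceeds $(1+2^{-h}r)^{2^h}$ by an amount in
$[0,2^{-h}]$. Hence $e^r\le\chi(r)\le e^r+\varepsilon/2$.

Define $\log\lambda(\ell)=\max\{r\in[-L,0]:\chi(r)\le\ell\}$, with
$\max\emptyset=-\infty$. Then $\lambda(\ell)\le\ell$. For
$\ell\ge\varepsilon$, the value $r=\log(\ell-\varepsilon/2)$ is feasible, so
\eqref{eq:lambda} holds. By monotonicity of $\phi_h$, we have $\chi(r)\le\ell$
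exactly when there are $p_0,\dots,p_h$ with
\[
p_0=1+2^{-h}r,\qquad\phi_h(p_{i-1})\le p_i\le1,\qquad p_h+2^{-h}\le\ell .
\]
So $\log\lambda$ is concave and polyhedral, with a description of size
$O(h^2)$.

\emph{The size.} Here $h=O(d+n\log R)$ and $l=O(\log(n/\theta))$. Thus each
$\Gamma_j\cap\cZ_0^3$ has a description of the required size. The convex hull
of $P$ polytopes, each a projection of a polyhedron with at most $m_0$
inequalities, is a projection of a polyhedron with $O(Pm_0)$ inequalities
\cite{balas1998}. We apply this to $\hat\Gamma$. The other constraints in
Theorem~\ref{thm:lti} add $O(n)$ inequalities and those of $\cT$.
\end{proof}

\subsection{Computing the level-set approximation}

Algorithm~\ref{alg} summarizes the method under Assumption~\ref{as:cvx}. It
uses \eqref{eq:proj} directly, so it stores sets in $\R^{2n+3}$ rather than in
the larger space of Theorem~\ref{thm:lti}.

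\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{Data satisfying Assumption~\ref{as:cvx}, horizon $N$, tolerance
$\delta\in(0,1/2]$}
\Output{Convex sets $\cA_d(\beta)$ satisfying \eqref{eq:sandwich}}
Choose $\theta$ and $d$ as in Theorem~\ref{thm:main}, a $\theta$-model with
log-concave $\rho$, and $\lambda$\;
$\cC_H\leftarrow\{z\in\cZ:x\in\cT,\ s\ge0\}$\;
\For{$j=H-1,\dots,0$}{
$\cC_j\leftarrow\operatorname{proj}_z\big(\Gamma_j\cap
(\cZ\times\cC_{j+1}\times\cC_{j+1})\big)$\;}
$\cA_d(\beta)\leftarrow\{x:z(x,\beta)\in\cC_0\}$ for each desired $\beta$\;
\caption{Approximation of all level-sets with tolerance $\delta$.}
\label{alg}
\end{algorithm}

\begin{remark}
Under Assumption~\ref{as:cvx}, dimension $n+3$ suffices if
$\rho(\omega)=\prod_i\rho_i(\omega_i)$, where the $\rho_i\le\bar\rho$ are
u.s.c.\ and log-concave with $\int\rho_i\le1$. The Gaussian model above has
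this form. Drop $\omega$ and the update step, and add $\mu$ in the control
step. With $G_i$ the $i$th column of $G$, let draw $i$ set $x^0=x+aG_i$ and
$x^1=x+bG_i$, and require
\[
s^0\le s+\log\big(\lambda(b-a)\rho_i(a)\big),\qquad
s^1\le s+\log\big(\lambda(b-a)\rho_i(b)\big).
\]
The sets remain convex. A log-concave function attains its minimum on a closed
interval at an endpoint. The proof of Proposition~\ref{prop:value} therefore
gives $F_{k,n}=W_k$ and
$F_{k,i-1}(y)=\cI_d[\,t\mapsto\rho_i(t)F_{k,i}(y+tG_i)\,]$. Each integrand has
integral at most one. By \eqref{eq:upper} and Lemma~\ref{lem:quad}(c), each
coordinate loses between $0$ and $(2d+9)/q$. So \eqref{eq:rate} is unchanged.
\end{remark}

For $n=2$ and $N=5$, Algorithm~\ref{alg} takes $195$ iterations when
$\delta=10^{-2}$ and $335$ when $\delta=10^{-6}$, whatever the data. We do not
bound the cost of an iteration. As with \eqref{eq:classical}, exact polytope
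representations can grow rapidly, and we make no claim about running time. The
recursion is monotone, so replacing any $\cC_j$ by a simpler subset preserves
the underapproximation, although it may lose the accuracy guarantee. At small
depth, $\cA_d(\beta)$ can be smaller than the set in \eqref{eq:gvo}. The union
of the two is always a valid underapproximation.

\section{Examples}\label{sec:examples}

Both examples are analytical. The first shows that no choice of disturbance
set makes \eqref{eq:gvo} accurate in general. The second bounds the horizon
that an augmented system needs.

\subsection{Scalar random walk}\label{sub:walk}

Let $x_{k+1}=x_k+w_k$ with standard Gaussian noise. Take
$\cK=\cT=[-N/2,N/2]$ and $\beta\ge1/2$. The density is at most
$1/\sqrt{2\pi}$, so every set of probability at least $\beta$ has diameter at
least $\sqrt{2\pi}/2>1$. If each $w_k$ ranges over such a set, the possible
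values of $x_N$ have diameter greater than $N$, and they cannot all lie in
$\cT$. Hence every set in \eqref{eq:gvo} is empty. The same is true for
time-varying disturbance sets whose probabilities multiply to $\beta$, and for
unions of the resulting sets.

By contrast, Kolmogorov's maximal inequality gives $V_N(x)\ge1-N^{-1/2}$ for
$|x|\le N/2-N^{3/4}$. If $\beta+\delta\le1-N^{-1/2}$, then $\cA_d(\beta)$
contains this interval by Theorem~\ref{thm:main}. It therefore covers a
fraction of at least $1-2N^{-1/4}$ of the safe set.

\subsection{Uniform disturbance on a ball}

Let $n\ge2$, $N=1$, and $f(x,u)=x$. Let $\cK$ be the Euclidean unit ball
$\mathbb B$, and let $w_0$ be uniform on $\mathbb B$. For compact, convex
$\cT\subseteq\mathbb B$, Assumption~\ref{as:cvx} holds with $\cU=\{0\}$, and
$V_1(0)=\vol\cT/\vol\mathbb B$.

Consider a robust reach-avoid problem with horizon $H$, a fixed initial state,
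linear dynamics of any dimension, and an additive disturbance in a line
segment. Its data may vary with time. We call it a \emph{$\kappa$-membership
construction} if $\cT$ enters only through at most $\kappa$ constraints per
time instant, each requiring a fixed affine function of the state to lie in
$\cT$. All other state and input constraints must be convex and independent of
$\cT$.

\begin{prop}\label{prop:lower}
Let $\delta\in(0,1/4]$ and $\kappa\ge1$. Suppose that a $\kappa$-membership
construction is feasible for $\cT=\mathbb B$. Suppose also that, for every
compact, convex $\cT\subseteq\mathbb B$, its feasibility implies
$0\in\cL_1(1-\delta)$. Then
\[
H\ge\frac{n-1}{2}\log_2\frac{n}{8\delta}-\log_2(2\kappa).
\]
\end{prop}
\begin{proof}
Take a successful policy for $\cT=\mathbb B$, and restrict the disturbance to
the endpoints of its segment. Fewer than $2^{H+1}$ states are visited, so
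fewer than $\kappa2^{H+1}$ points are required to lie in $\mathbb B$. Let
$\cT'$ be their convex hull. With target $\cT'$, the same policy succeeds
against the endpoints. All sets in the backward recursion are convex, so their
Minkowski differences with a segment and with its endpoints coincide. The
construction is therefore feasible for $\cT'$, and
$\vol\cT'\ge(1-\delta)\vol\mathbb B$.

It remains to count the vertices of $\cT'$. Estimates of this kind are
classical \cite{gordon1997}; we include a short proof. Let $h$ be the support
function of $\cT'$, and let $\sigma$ be the uniform probability measure on the
unit sphere. Urysohn's inequality \cite{schneider2014} states that
$\int h\,d\sigma\ge(\vol\cT'/\vol\mathbb B)^{1/n}$. Hence
$\int(1-h)\,d\sigma\le2\delta/n$. Put $t=4\delta/n<1$. Since $h\le1$, Markov's
inequality gives $\sigma\{h\ge1-t\}\ge1/2$.

The set $\{h\ge1-t\}$ is covered by spherical caps of height $t$, one for each
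vertex. The convex hull of such a cap lies in the half-ball erected on the
same base, whose radius is at most $\sqrt{2t}$. Surface area is monotone under
inclusion of convex bodies, so each cap has measure at most
$\frac12(2t)^{(n-1)/2}$. Thus
$\kappa2^{H+1}\ge(2t)^{-(n-1)/2}$, which is the claim.
\end{proof}

Take $\mathcal X_0=[-1,1]^n$ and the initial state $\iota_{1-\delta}(0)$. The
system of Theorem~\ref{thm:main} is then a $1$-membership construction that
satisfies both hypotheses. Its horizon is $(1+o(1))\,n\log_2(n/\delta)$ as
$\delta\to0$. For one time step, it is therefore optimal in this class up to
a factor of $2n/(n-1)+o(1)$.

\section{Conclusion}\label{sec:conclusion}

We have strengthened the one-sided inclusion of \cite{gleason2017} to a
two-sided inclusion with an arbitrarily small gap in the probability level, at
the price of augmenting the system. For linear systems with convex, compact
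constraints and log-concave noise, one robust reach-avoid set of an LTI system
approximates all level-sets at once. Its dimension is linear in $n$, and its
horizon is logarithmic in $1/\delta$. For nonlinear systems, the recursion
remains an underapproximation and converges under the conditions of
Theorem~\ref{thm:nonlin}.

Two questions remain. Our lower bound covers one time step, and we do not know
whether the order $nN\log(nN/\delta)$ is necessary for general $N$. It is also
open which set representations allow Algorithm~\ref{alg} to run efficiently
while keeping a useful part of its accuracy.

\end{document}
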